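\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Optimal First-Order Complexity of Game Stationarity for Smooth Nonconvex--Nonconcave Minimax Problems under Secant Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
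\maketitle

\begin{abstract}
Game-stationary points of a nonconvex--nonconcave minimax problem can be tractable even when the stationary points of the max-player are saddles or minima. Dong, Yao and Zhang showed this by a penalty method that uses $\widetilde O(\epsilon^{-2})$ gradients under a local inverse-Lipschitz condition and a compactness condition. We give a method that uses $O(\kappa^3L\Delta\epsilon^{-2})$ gradients, where $L$ is the smoothness constant, $\Delta$ the objective gap and $\kappa$ the condition number of the regularity condition. The bound has no logarithm, its leading term does not depend on the size of the regularity region, and compactness is not required. We prove a matching lower bound for all deterministic first-order methods started at a max-player stationary point. This contrasts with the known dependence $\sqrt\kappa$ under strong concavity and $\kappa$ under the Polyak--\L{}ojasiewicz condition. Our method needs regularity at only one scale of the max-player gradient. It therefore also has polynomial complexity on H\"older-regular and semialgebraic classes with degenerate max-player stationary points, where the inverse-Lipschitz condition fails.
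\end{abstract}

\section{Introduction}

Adversarial training, robust optimization and zero-sum games all lead to problems of the form
\begin{equation}\label{eq:minimax}
\min_{x\in\R^d}\max_{y\in\R^m}F(x,y).
\end{equation}
When $F$ is smooth but neither convex in $x$ nor concave in $y$, a basic task is to compute an \emph{$\epsilon$-game-stationary point}, that is, a pair $z=(x,y)$ with
\begin{equation}\label{eq:gs}
\norm{\nabla_xF(z)}+\norm{\nabla_yF(z)}\le\epsilon .
\end{equation}
One expects to need structure even for this task. Its constrained analogues are PPAD-hard \cite{DSZ} and need exponentially many queries already on a hypercube \cite{BCCH}.

\subsection{Literature review}

The complexity of \eqref{eq:minimax} is well understood when every stationary point of $F(x,\cdot)$ is a well-conditioned global maximizer. Let $\kappa$ denote the relevant condition number. Under strong concavity, a stationary point of the value function costs $\sqrt\kappa L\Delta\epsilon^{-2}$ gradients up to logarithms \cite{LJJ,LTZJ}. Under the Polyak--\L{}ojasiewicz (PL) condition the cost is $\Theta(\kappa L\Delta\epsilon^{-2})$, by the upper bound of Yang et al.\ \cite{YOLH} and the lower bound of Pan and Li \cite{PL}. Other guarantees use a local Kurdyka--\L{}ojasiewicz condition with a near-optimal start \cite{LW}, or a Minty-type condition \cite{DDJ}. In bilevel optimization, parametric Morse and Morse--Bott conditions have been used to describe branches of inner critical points \cite{AM,BLPV}.

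The closest work is that of Dong, Yao and Zhang \cite{DYZ}, who ask for no optimality of max-player stationary points. For $p>L$ they define
\begin{equation}\label{eq:gap}
\G(x,y):=\max_{v}\Big\{F(x,v)-\frac p2\norm{v-y}^2\Big\}-F(x,y),
\qquad P_\rho:=F+\rho\,\G ,
\end{equation}
and run inexact gradient descent on $P_\rho$. They assume that a sublevel set of $P_{\rho_C}$ is compact for some $\rho_C$, and that an inverse-Lipschitz inequality with constant $\kappa_s$ holds where $\norm{\nabla_yF}$ is below a radius $\eta_s$. With $p\asymp L$ and $\kappa\asymp L\kappa_s$, their bound \cite[Theorem 3.5 and Corollary 3.6]{DYZ} has order at least
\begin{equation}\label{eq:old}
\Big(\kappa+\rho_C+\frac{L\Delta}{\eta_s^2}\Big)\,\frac{\kappa^2L\Delta}{\epsilon^2}\,\log\frac1\epsilon .
\end{equation}
The factor $\kappa^3$ is far above the rates just quoted, and we know of no lower bound that explains it. This raises the following question.
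\begin{center}
\emph{What does game stationarity cost when max-player stationary points need not be maximizers, and how degenerate may these points be?}
\end{center}

\subsection{Our contributions}

\paragraph{Our formulation.}
Write $g:=\nabla_yF$. We work with the explicit secant
\begin{equation}\label{eq:S}
S(x,y):=g\big(x,\,y+g(x,y)/p\big)-g(x,y),
\end{equation}
which takes two gradients to evaluate. We show that $-S$ is a descent direction for $\G(x,\cdot)$ whenever it is nonzero. Our method alternates short descent steps in $x$ with steps along $-S$ in $y$. It has no penalty parameter and solves no proximal subproblem. The alternation is in the spirit of Polyak's switching scheme \cite{Pol}, and the $y$-step is a finite-difference form of Hamiltonian gradient descent \cite{ALW}.

\paragraph{A smaller bound under weaker assumptions.}
The method needs
\begin{equation}\label{eq:new}
O\Big(1+\frac{\kappa^3L\Delta}{\epsilon^2}+\frac{\kappa^2L\Delta}{\eta\,\epsilon}\Big)
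\end{equation}
gradients, where $\eta$ is the regularity radius (Theorem~\ref{thm:upper} and Corollary~\ref{cor:lip}). This holds in particular under the hypotheses of \cite{DYZ}, so \eqref{eq:new} replaces \eqref{eq:old}.

\paragraph{A matching lower bound.}
Every deterministic first-order method needs $\Omega(\kappa^3L\Delta\epsilon^{-2})$ queries, even if regularity is global and the penalty is coercive (Theorem~\ref{thm:lower}). Remark~\ref{rem:scope} states the scope of this claim. The main new tool is a lifting lemma. It turns a prescribed PL function into the max-player residual of a regular game by adding one scalar variable.

\paragraph{Regularity beyond the inverse-Lipschitz condition.}
If only $\norm g^{1+\nu}\lesssim\norm S$ holds, with $0<\nu<1$, the complexity is $O(\epsilon^{-(2+\nu)/(1-\nu)})$. For semialgebraic $F$ with isolated max-player stationary points in a compact region, the qualitative condition ``$S\ne0$ when $g\ne0$'' already gives polynomial complexity (Corollary~\ref{cor:deg}).

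\section{Setup and the explicit secant}

Norms are Euclidean and $r_+:=\max\{r,0\}$.

\begin{assumption}[Smoothness]\label{a:smooth}
$F$ is differentiable and
$\norm{\nabla F(x,y)-\nabla F(x',y')}\le L(\norm{x-x'}+\norm{y-y'})$ for all $x,x',y,y'$.
\end{assumption}

Fix $p>L$ and put $\gamma:=1-L/p$ and $\beta:=3/\sqrt\gamma$. Unless stated otherwise, implied constants depend only on $\gamma$. Let $w=w(x,y)$ be the unique maximizer in \eqref{eq:gap}.

\begin{lemma}\label{lem:sec}
Under Assumption~\ref{a:smooth}, the following hold at every $(x,y)$.
\begin{enumerate}[label=(\roman*)]
\item $\gamma p\norm{w-y}\le\norm g\le2p\norm{w-y}$ and $\norm g^2/(4p)\le\G\le\norm g^2/(2\gamma p)$.
\item $\norm{S-\nabla_y\G}\le(1-\gamma)\norm{\nabla_y\G}$.
\item $\G(x,y-\alpha S)\le\G(x,y)-\frac\alpha4\norm S^2$ for $0\le\alpha\le\gamma/(4p)$.
\end{enumerate}
\end{lemma}

Part (i) comes from \cite{DYZ}. The error in (ii) is relative, so it need not be reduced as $\epsilon\to0$. The proof is in Appendix~\ref{app:sec}.

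Fix a level $\bar C$ and define the tubes
\[
\T_r:=\{z: F(z)\le\bar C,\ \norm{g(z)}\le r\},\qquad r\ge0 .
\]

\begin{assumption}[Finite gap]\label{a:gap}
There are $\eta,\Delta>0$ such that $F\ge\bar C-\Delta$ on $\T_\eta$.
\end{assumption}

\begin{assumption}[Secant regularity at scale $\tau$]\label{a:reg}
There is $\kappa\ge1$ such that
\begin{equation}\label{eq:reg}
\norm{g(z)}\le\kappa\norm{S(z)}
\end{equation}
for all $z\in\T_{\beta\tau}\setminus\T_\tau$.
\end{assumption}

We call the regularity \emph{uniform} if \eqref{eq:reg} holds on all of $\T_\eta$. For comparison, the hypotheses of \cite{DYZ} are Assumption~\ref{a:smooth} and the following two conditions, at a level $C_0\ge\sup_yF(x^0,y)+1$.
\begin{enumerate}[label=(D\arabic*)]
\item For some $\rho_C\ge1$, the set $\{P_{\rho_C}\le C_0\}$ lies in a compact set $\K$.
\item $\norm{w-y}\le\kappa_s\norm{g(x,w)-g(x,y)}$ at each $(x,y)\in\K$ where $\norm{g(x,y)}\le\eta_s$, $\norm{g(x,w)}\le\eta_s$ and $\norm{w-y}\le\delta_s$.
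\end{enumerate}

\begin{proposition}\label{prop:dyz}
Under Assumption~\ref{a:smooth}, conditions (D1) and (D2) imply Assumption~\ref{a:gap} and uniform regularity, with $\bar C=C_0-1$ and
\[
\Delta=C_0-\min_\K P_{\rho_C},\quad
\eta=\min\Big\{\gamma\eta_s,\ \gamma p\delta_s,\ \sqrt{2\gamma p/\rho_C}\Big\},\quad
\kappa=\max\{1,2p\kappa_s/\gamma\}.
\]
Conversely, \eqref{eq:reg} at a point gives the inequality in (D2) there with $\kappa_s=2\kappa/(\gamma p)$.
\end{proposition}

This $\Delta$ is the gap that appears in \cite{DYZ}. The proof is in Appendix~\ref{app:dyz}.

\section{The secant correction method and its complexity}

\subsection{Complexity under regularity at one scale}

The method takes $p,\epsilon,\tau$ and a point $z^0\in\T_\tau$, and repeats the following round.
\begin{enumerate}
\item \emph{Test.} If \eqref{eq:gs} holds, stop.
\item \emph{Descent.} Set $x\leftarrow x-\dfrac\tau p\,\dfrac{\nabla_xF(x,y)}{\norm{\nabla_xF(x,y)}}$.
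\item \emph{Correction.} While $\norm{g(x,y)}>\tau$, set $y\leftarrow y-\dfrac{\gamma}{4p}S(x,y)$.
\end{enumerate}

Let $\osc(r)$ be the supremum of $F(x,y)-F(x,y')$ over all $x$ and all $y,y'$ in a common connected component of $\{y:(x,y)\in\T_r\}$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:reg} hold with $0<\tau\le\min\{\epsilon/4,\eta/\beta\}$. Suppose that
\[
\text{(a)}\quad\tau\le\frac{\gamma\epsilon}{36\kappa}
\qquad\text{or}\qquad
\text{(b)}\quad\osc(\beta\tau)\le\frac{\tau\epsilon}{4p}.
\]
Then, from any $z^0\in\T_\tau$, the method returns an $\epsilon$-game-stationary point after at most
\[
1+\frac{260\,\kappa^2p\,\Delta}{\gamma^2\,\tau\,\epsilon}
\]
evaluations of $\nabla F$.
\end{theorem}

The proof, given in Appendix~\ref{app:upper}, shows that a correction phase has $O(\kappa^2)$ steps and gives back at most half of the decrease made by the descent step.

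\begin{corollary}[Total gradient complexity]\label{cor:lip}
Let Assumptions~\ref{a:smooth} and~\ref{a:gap} hold with uniform regularity, and take $\tau=\min\{\gamma\epsilon/(36\kappa),\eta/\beta\}$. Then the number of gradient evaluations is bounded by \eqref{eq:new}.

Under the hypotheses of \cite{DYZ} one may start from $(x^0,\hat y)$ with $\hat y$ arbitrary. This adds $O(L\Delta_y/\eta^2)$ to \eqref{eq:new}, where $\Delta_y:=\sup_yF(x^0,y)-F(x^0,\hat y)$.
\end{corollary}

\begin{proof}
The first claim is case (a) of Theorem~\ref{thm:upper}. For the second, use Proposition~\ref{prop:dyz} and run gradient ascent on $F(x^0,\cdot)\le\bar C$ with step $1/p$ until $\norm g\le\tau$. Each step gains at least $\norm g^2/(2p)$, so $\T_{\eta/\beta}$ is reached within $2p\beta^2\Delta_y/\eta^2$ steps. From then on $F\ge\bar C-\Delta$. If $\tau<\eta/\beta$, at most $2p\Delta/\tau^2=O(\kappa^2L\Delta/\epsilon^2)$ further steps are taken.
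\end{proof}

\subsection{Degenerate max-player stationary points}

Theorem~\ref{thm:upper} lets $\kappa$ grow as $\tau\to0$. This has two consequences, proved in Appendix~\ref{app:deg}.

\begin{corollary}\label{cor:deg}
Let Assumptions~\ref{a:smooth} and~\ref{a:gap} hold, and start the method in $\T_\tau$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\norm g^{1+\nu}\le K\norm S$ on $\T_\eta$, where $0<\nu<1$. Take $\tau=(\gamma\epsilon/(36K))^{1/(1-\nu)}$, with $\epsilon$ so small that $\beta\tau\le\eta$ and $\tau^\nu\le K$. Then the number of gradient evaluations is
\[
O_{\gamma,\nu}\big(1+K^{3/(1-\nu)}L\Delta\,\epsilon^{-(2+\nu)/(1-\nu)}\big).
\]
\item Suppose $F$ is semialgebraic, $\T_\eta$ is compact, $\{y:(x,y)\in\T_0\}$ is finite for each $x$, and $S\neq0$ on $\T_\eta\setminus\T_0$. Then there are $k,k'$, depending on the instance, such that for all small $\epsilon$ the method with $\tau=\epsilon^k$ stops within $\epsilon^{-k'}$ evaluations.
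\end{enumerate}
\end{corollary}

\begin{example}
Let $\zeta(r):=r^4/(1+r^2)$, let $B\ne0$ be a matrix, and consider
\[
F(x,y)=\varphi(x)+\langle Bx,y\rangle+\sum_{i=1}^m\pm\zeta(y_i)
\]
with arbitrary signs. Here $\varphi$ is semialgebraic with Lipschitz gradient, and $\varphi(x)-\norm{Bx}^2$ is coercive. Take $\bar C>\varphi(0)$ and $z^0=0$.

The derivative $\zeta'$ is Lipschitz and strictly increasing, and $|\zeta'(r)-2r|\le1$. Hence $g(x,\cdot)$ is injective, so it has at most one zero and $S\ne0$ wherever $g\ne0$. On $\T_\eta$ we have $2\norm y\le\norm{Bx}+\eta+\sqrt m$. Thus $F-\varphi+\norm{Bx}^2$ is bounded below there, and $\T_\eta$ is compact. Corollary~\ref{cor:deg}(ii) applies.

At $y=0$, however, $g=Bx$ and $\norm S$ has order $\norm g^3$ as $x\to0$. By Lemma~\ref{lem:sec}, the inequality in (D2) fails near the origin for every $\kappa_s$.
\end{example}

\section{A matching lower bound}

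A deterministic first-order method chooses each query as a function of the values and gradients of $F$ at its earlier queries. It may know all the parameters and the dimensions. Its output counts as a query.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$. There are $\kappa_0,c_1,c_2>0$, depending only on $\gamma$, with the following property. Let $L,\Delta,\epsilon>0$ and $\kappa\ge\kappa_0$ satisfy $\epsilon^2\le c_1\kappa L\Delta$, and let $p=L/(1-\gamma)$. For every deterministic first-order method there are $d,m$ and a function $F$ with $L$-Lipschitz gradient such that
\begin{enumerate}[label=(\roman*)]
\item $g(0)=0$, and $\norm g\le\kappa\norm S$ on all of $\R^{d+m}$;
\item $P_\kappa$ has compact sublevel sets, and $P_\kappa\ge F(0)-\Delta/2$;
\item none of the first $c_2\kappa^3L\Delta/\epsilon^2$ queries is $\epsilon$-game-stationary.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:sec}(i), these instances satisfy Assumption~\ref{a:gap} with $\bar C=F(0)$ and any $\eta\le\sqrt{\gamma p\Delta/\kappa}$. For such $\eta$ and $\epsilon\lesssim\kappa\eta$, the deterministic complexity of the uniformly regular class, started in $\T_0$, is therefore
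\[
\Theta\big(\kappa^3L\Delta\,\epsilon^{-2}\big).
\]

The proof is in Appendix~\ref{app:lower}. It uses a chain of about $\kappa L\Delta/\epsilon^2$ outer links, each hidden behind about $\kappa^2$ inner coordinates. Zero-chains and the resisting oracle are used as in Carmon et al.\ \cite{CDHS}, and the nesting of chains follows Li et al.\ \cite{LTZJ}. Lengthening the outer chain through an ill-conditioned inner response appears in bilevel lower bounds \cite{CJZ}. The inner chain adapts the weighted PL chain and the perspective scaling of Pan and Li \cite[Section 4]{PL}; the hardness of PL minimization is due to Yue, Fang and Lin \cite{YFL}. What these tools do not supply is a way to enforce \eqref{eq:reg} at every point while excluding all early game-stationary points. Lemma~\ref{lem:lift} and the coupling in Appendix~\ref{app:inst} do this.

\begin{corollary}\label{cor:hl}
Fix $\nu\in(0,1)$ and $K,L,\Delta>0$. For small $\epsilon$, the bound in Corollary~\ref{cor:deg}(i) is optimal up to a constant among deterministic methods at the smallest admissible radius $\eta=\beta\tau$.
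\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\kappa=K\eta^{-\nu}$. As $\epsilon\to0$ we have $\kappa\to\infty$ and $\kappa\eta^2\to0$, so the theorem applies and Assumption~\ref{a:gap} holds. On $\T_\eta$ we get $\norm g^{1+\nu}\le\eta^\nu\kappa\norm S=K\norm S$. Finally, $\kappa^3\epsilon^{-2}$ has order $K^{3/(1-\nu)}\epsilon^{-(2+\nu)/(1-\nu)}$.
\end{proof}

\begin{remark}[Scope of the lower bounds]\label{rem:scope}
The hard instances satisfy (D1) and (D2) at every level $C_0$, but they are unbounded above in $y$, as are the test problems in \cite[Section 4]{DYZ}. In \cite{DYZ}, the requirement $C_0\ge\sup_yF(x^0,y)+1$ serves only to produce a starting point, whereas Theorem~\ref{thm:lower} hands the method such a point. We do not claim optimality for the smaller classes in which $F(x^0,\cdot)$ is bounded above or $\nabla^2_{yy}F$ is continuous and nonsingular. We also leave open randomized methods, and the sharpness of Corollary~\ref{cor:deg}(i) for a radius independent of $\epsilon$.
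\end{remark}

\appendix

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma~\ref{lem:sec}}\label{app:sec}

We use the following facts from \cite[Lemma 2.1]{DYZ}, which hold under Assumption~\ref{a:smooth}. The map $w(x,\cdot)$ is $(1/\gamma)$-Lipschitz, and
\[
g(x,w)=p(w-y),\qquad D:=\nabla_y\G=g(x,w)-g(x,y),\qquad
\frac{\norm g^2}{2(p+L)}\le\G\le\frac{\norm g^2}{2(p-L)}.
\]

(i) Combine these facts with $g=p(w-y)-D$ and $\norm D\le L\norm{w-y}$.

(ii) We have $w-(y+g/p)=D/p$. Hence
\[
\norm{S-D}=\norm{g(x,y+g/p)-g(x,w)}\le (L/p)\norm D .
\]

(iii) By (ii), $2\langle D,S\rangle=\norm D^2+\norm S^2-\norm{S-D}^2\ge\norm S^2$. The map $D(x,\cdot)$ is Lipschitz with constant $L(1+1/\gamma)\le2p/\gamma$. Therefore
\[
\G(x,y-\alpha S)\le\G(x,y)-\frac\alpha2\norm S^2+\frac{p\alpha^2}{\gamma}\norm S^2\le\G(x,y)-\frac\alpha4\norm S^2 .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:dyz}}\label{app:dyz}

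Let $z\in\T_\eta$. Lemma~\ref{lem:sec}(i) gives $\rho_C\G(z)\le1$. So $P_{\rho_C}(z)\le C_0$, $z\in\K$, and
\[
F(z)\ge\min_\K P_{\rho_C}-1=\bar C-\Delta .
\]
It also gives $\norm{w-y}\le\eta/(\gamma p)\le\delta_s$ and $\norm{g(x,w)}\le\eta/\gamma\le\eta_s$. Thus (D2) applies, and
\[
\norm g\le2p\norm{w-y}\le2p\kappa_s\norm D\le(2p\kappa_s/\gamma)\norm S .
\]
Conversely, \eqref{eq:reg} yields $\gamma p\norm{w-y}\le\kappa\norm S\le2\kappa\norm D$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\alpha=\gamma/(4p)$. Consider a round that starts at $z\in\T_\tau$ and does not stop.

\paragraph{Step 1: The descent step.}
We have $\norm{\nabla_xF(z)}>\epsilon-\tau\ge3\epsilon/4$. The point $z'$ after the descent step therefore satisfies
\[
F(z')\le F(z)-\frac\tau p\Big(\frac{3\epsilon}4-\frac\tau2\Big)\le F(z)-\frac{\tau\epsilon}{2p},
\qquad \norm{g(z')}\le2\tau,\qquad \G(z')\le\frac{2\tau^2}{\gamma p}.
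\]
By Lemma~\ref{lem:sec}(iii), $\G\le\G(z')$ along the whole polygonal path through the correction iterates. On this path $\norm g^2\le8\tau^2/\gamma$, so $\norm g\le\beta\tau$.

\paragraph{Step 2: The objective during correction.}
We claim that every correction iterate satisfies
\begin{equation}\label{eq:claim}
F\le F(z')+\frac{\tau\epsilon}{4p}\le F(z)-\frac{\tau\epsilon}{4p}.
\end{equation}
In case (a) we use induction. If \eqref{eq:claim} has held so far, every step so far was taken from a point of $\T_{\beta\tau}\setminus\T_\tau$. At such a point \eqref{eq:reg} and Lemma~\ref{lem:sec}(iii) give
\[
F(x,y-\alpha S)-F(x,y)\le\alpha\Big(\kappa+\frac18\Big)\norm S^2
\le\frac{9\kappa}2\big(\G(x,y)-\G(x,y-\alpha S)\big).
\]
Summing, the total increase from $z'$ is at most $9\kappa\tau^2/(\gamma p)\le\tau\epsilon/(4p)$.

In case (b), any initial piece of the path on which $F\le\bar C$ lies in one component of a fiber of $\T_{\beta\tau}$. So \eqref{eq:claim} holds on that piece. The right side of \eqref{eq:claim} is below $\bar C$, so by continuity the path never reaches the level $\bar C$. This proves the claim.

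\paragraph{Step 3: Counting.}
By Steps 1 and 2, \eqref{eq:reg} holds wherever a correction step is taken. Each such step lowers $\G$ by at least $\gamma\tau^2/(16p\kappa^2)$, so there are at most $32\kappa^2/\gamma^2$ of them. The round evaluates one gradient at $z'$ and two per correction step, at most $65\kappa^2/\gamma^2$ in all. It ends in $\T_\tau$ with $F$ lower by at least $\tau\epsilon/(4p)$. Assumption~\ref{a:gap} allows at most $4p\Delta/(\tau\epsilon)$ such rounds. Adding the evaluation at $z^0$ gives the bound. \qed

\subsection{Proof of Corollary~\ref{cor:deg}}\label{app:deg}

(i) Assumption~\ref{a:reg} holds with $\kappa=K\tau^{-\nu}\ge1$, and $\tau=\gamma\epsilon/(36\kappa)$. Apply case (a) of Theorem~\ref{thm:upper}.

(ii) Constants here depend on the instance. On the compact semialgebraic set $\T_\eta$, the zeros of $S$ are zeros of $g$. The \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $\norm g^q\le K\norm S$ there for some $q,K\ge1$. So Assumption~\ref{a:reg} holds for small $\tau$ with $\kappa=K\tau^{1-q}$.

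Let $\varrho(r)$ be the supremum of the diameters of the components of the fibers of $\T_r$. Then $\varrho(r)\to0$ as $r\to0$. Otherwise a Hausdorff limit of such components would be a connected set of positive diameter in a fiber of $\T_0$, and these fibers are finite. By Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR}, lying in the same component of a fiber is a semialgebraic relation. Hence $\varrho$ is semialgebraic, and $\varrho(r)=O(r^\theta)$ for some $\theta>0$.

For a semialgebraic set $E$ and a ball $\mathcal B$ of radius $\delta$, two points in one component of $E\cap\mathcal B$ are joined in that component by a curve of length at most $C\delta$. The constant $C$ depends only on the dimension and on the number and degrees of the polynomials defining $E$ \cite[Chapter 4]{YC}. Integrating $g$ along such curves gives $\osc(r)=O(r^{1+\theta})$. For $k>\max\{1,1/\theta\}$, $\tau=\epsilon^k$ and small $\epsilon$, case (b) of Theorem~\ref{thm:upper} applies. It gives $O(\epsilon^{-1-k(2q-1)})$ evaluations. \qed

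\section{The hard instance and the proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $C$ denotes absolute constants that may change from line to line.

\subsection{Lifting a PL function to a regular game}

\begin{lemma}\label{lem:lift}
Let $f(x,v)$ and $Q(x,v)\ge0$ be differentiable, put $c=\sqrt Q$, and let $0<\sigma\le1$. Suppose that
\begin{enumerate}[label=(H\arabic*)]
\item $\nabla f$ is $1$-Lipschitz and $\nabla Q$ is $\frac1{200}$-Lipschitz;
\item $\norm{\nabla_vc}\ge\sigma$ wherever $c>0$;
\item $\norm{\nabla_vf}\le c/2$, and $\nabla_vf(x,\cdot)$ is $\frac\sigma4$-Lipschitz for each $x$.
\end{enumerate}
With $y=(v,t)$ and $t\in\R$, define
\[
F(x,y):=f(x,v)+\psi(t,c(x,v)),\qquad \psi(t,c):=-\tfrac12t^2+(t+c)_+^2+(t-c)_+^2 .
\]
Then:
\begin{enumerate}[label=(\roman*)]
\item $\nabla F$ is $L_0$-Lipschitz for an absolute $L_0\ge1$, and $\nabla_{(x,v)}F=\nabla f+\omega\nabla Q$ for a scalar function $\omega$ with values in $[0,2]$;
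\item $\norm g\ge\max\{c,|t|\}$ and $\norm{\nabla_xF}+\norm g\ge\norm{\nabla_xf}+\frac45c$;
\item for every $p\ge1$, the secant \eqref{eq:S} satisfies $\norm g\le(6p/\sigma)\norm S$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Q\ge0$, (H1) gives $\norm{\nabla Q}\le c/10$. Hence $c$ is $\frac1{20}$-Lipschitz.

(i) Set $\omega=((t+c)_+-(t-c)_+)/c$ for $c>0$, and $\omega=0$ for $c=0$. Where $c>0$, the chain rule gives the stated formula and
\[
\partial_tF=\mu(t,c):=-t+2(t+c)_++2(t-c)_+=\max\{-t,\ t+2c,\ 3t\}.
\]
Both formulas persist where $c=0$, because $0\le\psi(t,c)-\psi(t,0)\le2Q$ and $Q$ vanishes to second order there. The functions $\mu$ and $c\omega$ are Lipschitz in $(x,v,t)$. For two points, labeled so that $c\ge c'$,
\begin{align*}
\norm{\omega\nabla Q-\omega'\nabla Q'}
&\le2\norm{\nabla Q-\nabla Q'}+\tfrac1{10}c'|\omega-\omega'|\\
&\le2\norm{\nabla Q-\nabla Q'}+\tfrac1{10}\big(|c\omega-c'\omega'|+2|c-c'|\big).
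\end{align*}
So $\nabla F$ is Lipschitz with an absolute constant.

(ii) This follows from $\mu\ge\max\{c,|t|\}$ and $\norm{\omega\nabla Q}\le c/5$.

(iii) We have $\norm{\nabla_vF}\le c/2+c/5\le\mu$, so $\norm g\le\sqrt2\mu$. We may assume $\mu>0$. Put $h=\mu/p$, $(v',t')=y+g/p$ and $c'=c(x,v')$. Then
\[
t'=t+h,\qquad\norm{v'-v}\le h,\qquad|c'-c|\le h/20 .
\]
Write $S=(S_v,S_t)$. It suffices to prove $\norm S\ge\sigma h/4$.

Suppose $t\ge-c$. The function $\mu(\cdot,c)$ has slope at least $1$ on $[t,t']$, and $\mu$ is $2$-Lipschitz in $c$. So $S_t\ge h-h/10$.

Suppose $t<-c$. Then $\mu=-t$, $\omega=0$ and $t'=(1-1/p)t\le0$. Consequently
\[
S_t=-h+2(t'+c')_+ .
\]
If $t'+c'\le h/4$, then $|S_t|\ge h/2$. Otherwise $c'>0$ and
\[
S_v=\nabla_vf(x,v')-\nabla_vf(x,v)+2(t'+c')\nabla_vc(x,v').
\]
Now (H2) and (H3) give $\norm{S_v}\ge\sigma h/2-\sigma h/4$.
\end{proof}

\subsection{The inner chain}

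The link below is a variant of the one in \cite[Section 4]{PL}. We need different weights and estimates, so we give a full proof.

Let $\Psi(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
\[
k(q,r):=1-\Psi(2q)\Psi\Big(\frac{1+r}2\Big),\qquad
\ell(A,q,r):=A^2k\Big(\frac qA,\frac rA\Big)+\dist(r,[0,1])^2,
\]
where the first term of $\ell$ is $0$ for $A\le0$. For an integer $n\ge1$ put $N=n^2$ and $b_j=\max\{n^{-2},2^{j-N}\}$ for $1\le j\le N$. Then $b_N=1$, $\sum_jb_j\le3$ and $b_{j+1}\le2b_j$. For $s\in\R^N$ let
\[
R(A,s):=\frac1{n^2}\sum_{j=1}^Nb_j\,\ell(A,r_{j-1},r_j),\qquad r_0:=A,\quad r_j:=s_j/b_j .
\]

\begin{lemma}\label{lem:chain}
$R$ is nonnegative and has a $C$-Lipschitz gradient. For $A\in[0,1]$:
\begin{enumerate}[label=(\roman*)]
\item $\sqrt R\le Cn\norm{\nabla_sR}$ and $|\partial_AR|\le C\min\{1,\norm{\nabla_sR}\}$;
\item $(A-s_N)_+\le2n\sqrt R$;
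\item $R(0,0)=0$, $\nabla R(0,0)=0$, and $\partial_{s_j}R=0$ whenever $j\ge2$ and $s_{j-1}=s_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $A>0$ the first term of $\ell$ has gradient $A\,H(q/A,r/A)$, where
\[
H=(2k-qk_q-rk_r,\ k_q,\ k_r).
\]
The map $H$ is bounded and Lipschitz, and it is unchanged when its arguments are clipped to $[-1,1]$. So this gradient is $C$-Lipschitz and has norm at most $CA$. It follows that $\nabla\ell$ is $C$-Lipschitz on $\R^3$, and that $|\partial_AR|\le C$ for $A\in[0,1]$. The first-order Taylor remainder of $R$ for an increment $(A',s')$ has absolute value at most
\[
Cn^{-2}\Big(A'^2+\sum_j s_j'^2/b_j\Big)\le C\big(A'^2+\norm{s'}^2\big).
\]
Hence $\nabla R$ is $C$-Lipschitz.

(i) Let $\delta:=\max_j\dist(r_j,[A,1])$. The nonnegative function $\ell$ vanishes when $q,r\in[A,1]$, and so does its gradient. Every link therefore has $\ell\le C\delta^2$ and $\norm{\nabla\ell}\le C\delta$. This gives $R\le C\delta^2/n^2$ and $|\partial_AR|\le C\delta/n^2$. It remains to prove, for $\delta>0$, that
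\begin{equation}\label{eq:slope}
\norm{\nabla_sR}\ge\delta/(6n^2).
\end{equation}
We have
\[
n^2\partial_{s_j}R=\partial_r\ell(A,r_{j-1},r_j)+\frac{b_{j+1}}{b_j}\,\partial_q\ell(A,r_j,r_{j+1}),
\]
with no second term for $j=N$. Always $\partial_q\ell\le0$, with equality for $q\ge A/2$. Moreover
\begin{equation}\label{eq:push}
-\partial_r\ell\ge\frac{A-r}2\qquad\text{if } r\le-A/3,\quad\text{or if } r\le A\text{ and }q\ge A/2 .
\end{equation}
Indeed, for $r\le-A/3$ the distance term contributes $2|r|\ge(A-r)/2$. For $-A/3<r\le A$ and $q\ge A/2$, the first term contributes $3(A^2-r^2)/(4A)\ge(A-r)/2$. In both cases the other contribution is nonnegative.

Let $j$ attain $\delta$. If $r_j=1+\delta$, then $n^2\partial_{s_j}R=2\delta$. Otherwise $r_j=A-\delta$. If $\delta\le A/2$ or $\delta\ge4A/3$, then \eqref{eq:push} applies to link $j$ and gives $n^2|\partial_{s_j}R|\ge\delta/2$. If $A/2<\delta<4A/3$, apply \eqref{eq:push} at the first $i$ with $r_i<A/2$. This gives $n^2|\partial_{s_i}R|\ge A/4\ge\delta/6$ and proves \eqref{eq:slope}.

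(ii) We have $\ell\ge(A-r)_+^2/4$. For $|r|<A$ this follows from $1-\Psi(\xi)\ge(1-\xi)^2$ on $[0,1]$, and for $r\le-A$ from the distance term. Apply it to the last link.

(iii) The origin is a zero of $R\ge0$. Since $\Psi(0)=\Psi'(0)=0$, both $\partial_r\ell(A,0,0)$ and $\partial_q\ell(A,0,\cdot)$ vanish.
\end{proof}

\subsection{The unscaled instance}\label{app:inst}

Fix nondecreasing $C^\infty$ functions $\Gamma$ and $\Theta$ as follows. The function $\Gamma$ is $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. The function $\Theta$ is nonnegative, $\Theta'$ has compact support, and $\Theta'\ge1$ on $[-1,1]$. Let
\[
\vartheta(a):=\int_0^a\big(\Gamma(r-1)-\Gamma(-r)\big)\,dr ,
\]
which is nonnegative and coercive.

Let $T\ge1$ be an integer. The variables are $x\in\R^T$ and $v=(\lambda,a,s^1,\dots,s^T)$, with $\lambda,a\in\R^T$ and $s^i\in\R^N$. Write $u_i:=s^i_N$, set $a_0=u_0=1$, and define
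\begin{align*}
\phi(a,u)&:=\sum_{i=1}^T\Big[\vartheta(a_i)-\Gamma(u_{i-1})\Gamma(a_{i-1}-\tfrac12)\Theta(a_i)\Big],\\
\Lambda_i(a,u)&:=\partial_{a_i}\phi(a,u)-2\Gamma(a_i-\tfrac12)\Gamma(1-u_i).
\end{align*}
Each $\Lambda_i$ depends only on $a_{i-1},a_i,a_{i+1},u_{i-1},u_i$. It and its first two derivatives are bounded by an absolute constant $M\ge1$.

Fix a compactly supported $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi=1$ on $[-M,M]$ and $|\chi'|\le1/(2M)$. Put $e_i:=\lambda_i-\chi(\lambda_i)\Lambda_i$. Then $\partial e_i/\partial\lambda_i\ge\frac12$, and $e_i=0$ at $\lambda_i=\Lambda_i$. Hence
\begin{equation}\label{eq:e}
\norm{\lambda-\Lambda}\le2\norm e .
\end{equation}
With $R_i:=R(\Gamma(a_i),s^i)$, define
\[
f_0:=\Big\langle\lambda,\,x-\frac an\Big\rangle+\frac{\phi(a,u)}n,
\qquad
Q_0:=\Big\|x-\frac an\Big\|^2+\norm e^2+\sum_{i=1}^TR_i .
\]

\begin{lemma}\label{lem:hyp}
There are absolute constants $\theta_1,\theta_2,\theta_3\in(0,1]$ such that $Q=\theta_1^2Q_0$ and $f=\theta_2f_0$ satisfy (H1)--(H3) with $\sigma=\theta_3/n$.
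\end{lemma}

\begin{proof}
\emph{Smoothness.} The summands of $\phi$ and the functions $e_i^2$ have bounded second derivatives, because $\chi$ has compact support. Each $R_i$ has a $C$-Lipschitz gradient, because $\partial_AR$ is bounded and $\nabla R$ is Lipschitz. Each variable enters a bounded number of these terms. So $\nabla f_0$ and $\nabla Q_0$ are $C$-Lipschitz.

\emph{The slope of $Q_0$.} Let $E:=\norm{\nabla_vQ_0}$. We read the blocks of $\nabla_vQ_0$ in the order $\lambda,s,a$. The $\lambda$-block gives $\norm e\le E$. Hence the gradient of $\norm e^2$ in $(a,s)$ has norm at most $CE$. The $s$-block then gives $\sum_i\norm{\nabla_sR_i}^2\le CE^2$. By Lemma~\ref{lem:chain}(i),
\[
\sum_iR_i\le Cn^2E^2,\qquad\sum_i(\partial_{a_i}R_i)^2\le CE^2 .
\]
The $a$-block now gives $\norm{x-a/n}\le CnE$. Altogether $Q_0\le Cn^2E^2$, so $\norm{\nabla_v\sqrt{Q_0}}\ge1/(Cn)$ where $Q_0>0$.

\emph{The gradient of $f_0$.} Its only nonzero blocks in $v$ are
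\[
\nabla_\lambda f_0=x-a/n,\qquad\nabla_af_0=(\nabla_a\phi-\lambda)/n,\qquad\nabla_uf_0=\nabla_u\phi/n .
\]
So $\nabla_vf_0(x,\cdot)$ is $(C/n)$-Lipschitz. Both $\partial_{a_i}\phi-\Lambda_i$ and $\partial_{u_i}\phi$ vanish unless $a_i>\frac12$. In that case $\Gamma(a_i)=1$, and Lemma~\ref{lem:chain}(ii) gives
\[
|\partial_{a_i}\phi-\Lambda_i|+|\partial_{u_i}\phi|\le C(1-u_i)_+\le Cn\sqrt{R_i}.
\]
With \eqref{eq:e}, this yields $\norm{\nabla_vf_0}\le C\sqrt{Q_0}$.

Now choose $\theta_1$ small enough for (H1), then $\theta_3$ for (H2), and finally $\theta_2$ for (H1) and (H3).
\end{proof}

Let $F$ be the lift of $(f,Q)$ from Lemma~\ref{lem:lift}. Let $z^0$ be the point with $x=a=0$, $s=0$, $t=0$ and $\lambda=\Lambda(0,0)=(-\Theta'(0),0,\dots,0)$. Arrange the coordinates in $J:=T(N+1)$ ordered groups:
\[
\{t,x_1,a_1,\lambda_1\},\ \{s^1_1\},\dots,\{s^1_N\},\ \{x_2,a_2,\lambda_2\},\ \{s^2_1\},\ \dots,\ \{s^T_N\}.
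\]

\begin{lemma}\label{lem:inst}
There are absolute constants $c_*>0$ and $C_*\ge1$ such that the following hold for $p>L_0$ and $\kappa\ge C_*pn$.
\begin{enumerate}[label=(\roman*)]
\item $g(z^0)=0$, and $\norm g\le\kappa\norm S$ everywhere.
\item $P_\kappa$ has compact sublevel sets, and $P_\kappa\ge F(z^0)-C_*T/n$.
\item If $u_T=0$, then $\norm{\nabla_xF}+\norm g\ge c_*$.
\item If $z$ is supported on the first $k\ge1$ groups, then $\nabla F(z)$ is supported on the first $k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At $z^0$ we have $c=t=0$, so $g(z^0)=0$. The inequality is Lemma~\ref{lem:lift}(iii).

(ii) By \eqref{eq:e}, $\norm\lambda\le M\sqrt T+Cc$. Hence
\[
|\langle\lambda,x-a/n\rangle|\le C(\sqrt T\,c+c^2)\le C(T/n+nc^2).
\]
Also $\psi\ge-t^2/2$, and $\G\ge(c^2+t^2)/(8p)$ by Lemmas~\ref{lem:sec}(i) and~\ref{lem:lift}(ii). For $C_*$ large enough,
\[
P_\kappa\ge\frac{\theta_2}n\sum_i\vartheta(a_i)+c^2+t^2-\frac{C_*T}n .
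\]
On a sublevel set, $a$, $t$ and $Q_0$ are therefore bounded, and then so are $x$, $\lambda$ and $s$. Finally, $F(z^0)=-\theta_2\Theta(0)/n\le0$.

(iii) Since $\nabla_xf=\theta_2\lambda$, Lemma~\ref{lem:lift}(ii) and \eqref{eq:e} give
\[
\norm{\nabla_xF}+\norm g\ge\theta_2\norm\lambda+\tfrac25\theta_1\norm{\lambda-\Lambda}\ge c_*\norm\Lambda .
\]
Let $j\ge1$ be the first index with $a_j<1$ or $u_j<\frac12$; it exists because $u_T=0$. Then $\Gamma(u_{j-1})\Gamma(a_{j-1}-\frac12)=1$. Summand $j+1$ of $\phi$, if present, is nonincreasing in $a_j$. Thus
\[
\Lambda_j\le\Gamma(a_j-1)-\Gamma(-a_j)-\Theta'(a_j)-2\Gamma(a_j-\tfrac12)\Gamma(1-u_j).
\]
If $a_j<1$, the first term is zero and $\Gamma(-a_j)+\Theta'(a_j)\ge1$. If $a_j\ge1$, then $u_j<\frac12$ and the last term is $-2$. In both cases $\Lambda_j\le-1$.

(iv) Take a group other than the first two, and suppose $z$ vanishes from its predecessor onward. By Lemma~\ref{lem:lift}(i), it suffices to show that the partial derivatives of $f_0$ and $Q_0$ in this group vanish.

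For a group $\{s^i_j\}$, the derivative of $R_i$ vanishes by Lemma~\ref{lem:chain}(iii); when $j=1$ we use $a_i=0$ and $s^i=0$. The other terms involve $s^i$ only through $\Gamma(u_i)$ and $\Gamma(1-u_i)$, which have zero derivative at $u_i=0$.

For a group $\{x_i,a_i,\lambda_i\}$ we have $u_{i-1}=u_i=0$. Then $x_i-a_i/n$, $\lambda_i$, $\partial_{a_i}\phi$, $e_i$, $\nabla R_i$ and, if $i<T$, $e_{i+1}$ all vanish. The remaining term $e_{i-1}$ depends on $a_i$ only through a product containing $\Gamma(u_{i-1})=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $p_0=L_0/(1-\gamma)$ and $n=\lfloor\kappa/(C_*p_0)\rfloor$. Then $n\ge1$ for $\kappa\ge\kappa_0:=C_*p_0$. We use Lemma~\ref{lem:inst} with proximal parameter $p_0$.

\paragraph{Step 1: Embedding.}
For matrices $U,V$ with orthonormal columns define
\[
\widehat F(X,Y):=F\big(z^0+(U^\top X,V^\top Y)\big)+\tfrac12\norm{X_\perp}^2+\tfrac12\norm{Y_\perp}^2,
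\]
where $X_\perp=X-UU^\top X$ and $Y_\perp=Y-VV^\top Y$. This is an orthogonal direct sum, so $\nabla\widehat F$ is $L_0$-Lipschitz. The added components of $g$ and $S$ are $Y_\perp$ and $Y_\perp/p_0$, and $p_0\le\kappa$. The penalty increases by at least $\frac12\norm{X_\perp}^2+\frac12\norm{Y_\perp}^2$. Hence parts (i)--(iii) of Lemma~\ref{lem:inst} carry over to $\widehat F$, with the origin in place of $z^0$.

\paragraph{Step 2: The resisting oracle.}
Let each of $U$ and $V$ have $J$ more rows than columns. Choose the columns of the first group in advance. After seeing query $k\le J-1$, choose the columns of group $k+1$ orthogonal to all earlier columns and to queries $1,\dots,k$, in the respective space.

Query $k$ then corresponds to a point supported on the first $k$ groups. By Lemma~\ref{lem:inst}(iv), the value and gradient of $\widehat F$ there depend only on the columns chosen so far. So all answers agree with the final $\widehat F$. Each of the first $J-1\ge Tn^2$ queries has $u_T=0$, and hence residual at least $c_*$.

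\paragraph{Step 3: Scaling.}
Let $\xi=2\epsilon L_0/(c_*L)$ and take the instance
\[
z\longmapsto\frac{L\xi^2}{L_0}\,\widehat F(z/\xi).
\]
A method for this function induces one for $\widehat F$, to which Step 2 applies. The scaled function has an $L$-Lipschitz gradient. Since $p=(L/L_0)p_0$, both $g$ and $S$ are multiplied by $L\xi/L_0$, while $F$ and $\G$ are multiplied by $L\xi^2/L_0$. This gives (i) and the compactness in (ii). The first $Tn^2$ queries have residual at least $2\epsilon$.

The gap $F(0)-\inf P_\kappa$ is at most $C'\epsilon^2T/(Ln)$, where $C'=4L_0C_*/c_*^2$. Choose
\[
T=\Big\lfloor\frac{nL\Delta}{2C'\epsilon^2}\Big\rfloor ,
\]
which is at least $1$ when $c_1$ is small enough. Then (ii) holds, and
\[
Tn^2\ge\frac{n^3L\Delta}{4C'\epsilon^2}\ge c_2\,\frac{\kappa^3L\Delta}{\epsilon^2}.
\]
This proves (iii). \qed

\end{document}
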